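\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\setenumerate{label=\textup{(\alph*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\du}{\,\mathrm{d}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prob}{Prob}

\title{Nuclearity and Exact Feasibility in Randomly Tilted\\
Conic-Constrained Stochastic Optimization in Hilbert Spaces}
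\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic programs whose almost sure conic constraints depend on the decision through a compact operator $B$ between Hilbert spaces. Solutions of their sample average approximations can converge and still violate the constraint with probability one for every sample size $N$. We determine for which $B$ a small random linear term in the objective, called a tilt, removes this defect. The data may be nonconvex but must have bounded Lipschitz derivatives, and the regularizer is strongly convex with bounded domain.

If $B$ is nuclear, there is an explicit tilt of any size $\tau>0$ with the following property. With confidence $1-\delta$, all sample-based Karush--Kuhn--Tucker (KKT) points with multipliers below a given bound violate the original constraint with probability
$O\big((\ln\det(\Id+|B|/\tau)+\ln(3/\delta))/N\big)$.
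No margin is needed. If the sample space is compact and the constraint and its derivative are continuous on it, then almost surely every KKT point of the tilted true problem has a multiplier carried by finitely many scenarios. If $B$ is not nuclear, then for every law of the tilt each conclusion fails for some convex problem. For polynomially decaying singular values, the rate has the optimal worst-case order in $N$ and $\tau$.
\end{abstract}

\section{Introduction}
In computations, a constraint that should hold for almost every value of a random parameter is usually imposed on $N$ samples only. For a convex problem in $n$ variables, the resulting solution violates the constraint with probability of order $n/N$, because at most $n$ scenarios matter. Both facts can be lost when the decision is a function. Two examples show the difficulty and what can be recovered.

\begin{example}[A string on random supports]\label{ex:string}
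Let $\xi$ be uniform on $[0,1]$, and consider
\[
\min_{u\in H^1(0,1)}\ \tfrac12\|u+1\|_{H^1(0,1)}^2\quad\text{s.t.}\quad u(\xi)\ge0\ \text{ a.s.}
\]
The solution is $u=0$, and its multiplier is the Lebesgue measure, up to sign. The sample-based solution $u_N$ vanishes at the samples and solves $-u_N''+u_N=-1$ elsewhere, with Neumann conditions at the end points. It converges to $0$, but it is negative at every point other than the samples. Thus it violates the constraint with probability one for every $N$.
\end{example}

\begin{example}[Nonnegative Sobolev regression]\label{ex:regression}
Let $D\subset\R^d$ be a bounded Lipschitz domain, and let $(x,y)$ be a random vector in $\bar D\times[-1,1]$. As in \cite[Example~1.1]{GM}, minimize $\frac12\E[(u(x)-y)^2]$ over a ball in $H^s(D)$ subject to $u(x)\ge0$ almost surely. Suppose that $s>3d/2$, and add a suitable, arbitrarily small random linear term to the objective. We will see that the sample-based solutions are then negative with probability $O(1/N)$ only. Moreover, the true problem has a multiplier that is a finite sum of Dirac measures.
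\end{example}

The general problem considered here is
\begin{equation}\label{eq:P}\tag{P}
\min_{u\in U}\ \E[\mathscr J(Bu,\xi)]+\psi(u)-(z,u)\quad\text{s.t.}\quad \mathscr G(Bu,\xi)\in K\quad\pP\text{-a.e. }\xi\in\Xi,
\end{equation}
where $B\colon U\to W$ is compact, $\psi$ is convex, and $K$ is a closed convex cone. We call $z\in U$ the \emph{tilt}. Given independent samples $\xi^1,\dots,\xi^N$ with law $\pP$, the sample average approximation (SAA) is
\begin{equation}\label{eq:SAA}\tag{P$_N$}
\min_{u\in U}\ \frac1N\sum_{i=1}^N\mathscr J(Bu,\xi^i)+\psi(u)-(z,u)\quad\text{s.t.}\quad \mathscr G(Bu,\xi^i)\in K,\quad i=1,\dots,N.
\end{equation}
For $z=0$, these are the problems of Geiersbach and Milz \cite{GM}. We ask two questions. Does the exact violation probability
\[
V(u)\coloneqq\pP\big(\mathscr G(Bu,\xi)\notin K\big)
\]
tend to zero at the KKT points of \eqref{eq:SAA}? Do finitely many scenarios carry a Lagrange multiplier of \eqref{eq:P}? For a fixed tilt, both answers can be negative as soon as $B$ has infinite rank. For a random tilt, we show that both are decided by whether the singular values of $B$ are summable.

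\subsection*{Literature review and discussion}
Geiersbach and Milz \cite{GM} prove consistency of optimal values, solutions, and KKT points, with multipliers in the dual of a space of continuous functions on $\Xi$. Their feasibility estimate \cite[Proposition~6.1]{GM}, which builds on \cite{LA}, bounds the probability of a violation larger than a margin $\rho>0$. It involves a covering number at scale $\rho$ and gives no information for $\rho=0$. Dimension-free bounds with a margin are known for structured scenario programs \cite{Lauer} and, in sharp form, for support vector machines \cite{HK}. A margin bound yields exact feasibility if the sampled constraints are tightened. Our questions concern the constraints as they are given.

In finite dimensions, Helly's theorem reduces a convex semi-infinite program to finitely many scenarios \cite{Levin}. This is the basis of the exact bounds in \cite{CC,CG08}. The dimension can be replaced by a support rank \cite{SFM}, which here is at most the rank of $B$ and is typically infinite. The results of \cite{CG18,GC,Calafiore} bound the violation probability by the number of scenarios that determine the solution, without reference to a dimension. That number is observed after solving the problem, and in Example~\ref{ex:string} it equals $N$. We are not aware of an earlier a priori bound on it for general conic constraints and operators of infinite rank.

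Several tools are borrowed. Linear perturbations are a classical route to generic statements \cite{SR}, and ours are statements of prevalence in the sense of \cite{HSY}. Lemma~\ref{lem:compare} adapts the analysis of objective perturbation in differential privacy \cite{CMS,KST}. The link between the Jacobian of a solution map and the dimension of a face is familiar from Steiner's formula and from degrees of freedom in regression \cite{MW}. The thinning argument in Section~\ref{sec:feas} is due to Clarkson and Shor \cite{CS}. The counterexample uses the chain structure of submodular functions \cite{Lovasz}.

\subsection*{Contributions}
We assume that $U$ and $W$ are Hilbert spaces, that $\mathscr J$ and $\mathscr G$ have bounded Lipschitz derivatives, and that $\psi$ is strongly convex with bounded domain. Indicators of balls are treated in Remark~\ref{rem:ball}. Neither $\mathscr J$ nor $\mathscr G$ has to be convex.
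\begin{enumerate}[nosep]
\item For nuclear $B$ and an explicit random tilt, the number of scenarios needed to carry a multiplier of bounded norm has an exponential tail. The bound is uniform in $N$. It also holds for \eqref{eq:P} if $\Xi$ is compact and the constraint data are continuous on it (Theorem~\ref{thm:sparse}).
\item For the same tilt, all SAA KKT points with multipliers below a given bound have exact violation probability $O(1/N)$. The Fredholm determinant of $|B|$ replaces the dimension, and $\pP$ is arbitrary (Theorem~\ref{thm:feas}).
\item Ne\-ces\-si\-ty holds in a strong form. If $B$ is not nuclear, or if it has infinite rank and the tilt is not random, then both conclusions fail for suitable convex problems (Theorem~\ref{thm:nec}). The worst-case rate in (b) is optimal for polynomially decaying singular values (Proposition~\ref{prop:sharp}).
\end{enumerate}
Statement (c) concerns the class of all problems with a given $B$. It does not decide the behavior of an individual problem whose operator is not nuclear, such as the elliptic example of \cite{GM} with controls in $L^2$.

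\subsection*{Outline}
Section~\ref{sec:setup} states the assumptions and defines the tilt. Section~\ref{sec:convex} proves three lemmas on the tilt and on convex problems. Sections~\ref{sec:sparse} and~\ref{sec:feas} treat multipliers and feasibility. Section~\ref{sec:nec} contains the converse results, and Section~\ref{sec:app} the applications.

\section*{Notation and conventions}
All spaces are real. We write $(\cdot,\cdot)$ for inner products, $\langle\cdot,\cdot\rangle$ for dual pairings, $|\cdot|$ for the Euclidean norm, and $K^-$ for the polar cone of $K$. The singular value decomposition of $B$ is
\[
Bu=\sum_j\sigma_j(u,e_j)f_j,\qquad\sigma_1\ge\sigma_2\ge\dots>0,
\]
with orthonormal systems $(e_j)$ and $(f_j)$. Indices do not exceed the rank, except that $\sigma_{k+1}\coloneqq0$ if the rank is $k$. We put $|B|\coloneqq(B^*B)^{1/2}$. The operator is \emph{nuclear} if $\sum_j\sigma_j<\infty$. The coordinates of $u\in U$ and $w\in W$ are $u_j\coloneqq(u,e_j)$ and $w_j\coloneqq(w,f_j)$, and $P_m$ is the orthogonal projection onto the span of $f_1,\dots,f_m$.

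\paragraph{Probability}
The tilt is always independent of the samples, and $\Prob$ refers to both. Probabilities and expectations involving the set of all KKT points are outer ones. In the proofs, such events are contained in projections of Borel sets. These are universally measurable, so Fubini's theorem applies to them.

\section{Conic-constrained problems and their random tilts}\label{sec:setup}
The following conditions are in force throughout.

\begin{assumption}[Spaces, regularizer, objective, and constraint]\label{ass}\leavevmode
\begin{enumerate}[nosep]
\item \emph{Spaces:} $U$ and $W$ are separable Hilbert spaces, $R$ is a separable Banach space, $K\subset R$ is a nonempty closed convex cone, and $\Xi$ is a complete separable metric space.
\item \emph{Linear operator:} $B\colon U\to W$ is linear, compact, and nonzero.
\item \emph{Regularizer:} $\psi\colon U\to(-\infty,\infty]$ is proper, lower semicontinuous, and strongly convex with some parameter $\alpha>0$. Its domain is bounded, and $\|w\|\le r$ on $X\coloneqq B(\dom\psi)$.
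\item \emph{Objective and constraint:} On an open convex set $W_0\supset X$, the maps $\mathscr J(\cdot,\xi)\colon W_0\to\R$ and $\mathscr G(\cdot,\xi)\colon W_0\to R$ have Fr\'echet derivatives that are bounded by $L$ and $H$-Lipschitz, for all $\xi$. The maps and their derivatives are Borel in $\xi$, and $\mathscr J(w,\cdot)$ is integrable.
\end{enumerate}
\end{assumption}

It is convenient to treat \eqref{eq:P} and \eqref{eq:SAA} together. A \emph{scenario set} is a nonempty compact set $S\subset\Xi$ on which $\mathscr G(w,\cdot)$ and $D_w\mathscr G(w,\cdot)$ are continuous for each $w\in W_0$. Let $S$ be a scenario set, and let $\mathscr F\colon W_0\to\R$ have a gradient that is bounded by $L$ and $H$-Lipschitz. Consider
\begin{equation}\label{eq:PS}
\min_{u\in U}\ \mathscr F(Bu)+\psi(u)-(z,u)\quad\text{s.t.}\quad\mathscr G(Bu,\xi)\in K\quad\text{for all }\xi\in S.
\end{equation}
For each fixed sample, \eqref{eq:SAA} has this form. So does \eqref{eq:P} if the support of $\pP$ is a scenario set.

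Put $\mathcal G(u)\coloneqq\mathscr G(Bu,\cdot)\in\mathcal C(S;R)$, and let $\mathcal K\subset\mathcal C(S;R)$ be the cone of $K$-valued functions. As in \cite{GM}, a feasible $u$ is a \emph{KKT point} with multiplier $\lambda\in\mathcal C(S;R)^*$ if
\begin{equation}\label{eq:KKT}
z\in\partial\psi(u)+B^*\nabla\mathscr F(Bu)+D\mathcal G(u)^*\lambda,\qquad\lambda\in\mathcal K^-,\qquad\langle\lambda,\mathcal G(u)\rangle=0.
\end{equation}
It is a \emph{$\Lambda$-KKT point} if it has a multiplier with $\|\lambda\|\le\Lambda$. We say that $\lambda$ is \emph{carried by} a finite set $I\subset S$ if $\langle\lambda,v\rangle=\sum_{\xi\in I}\langle\mu_\xi,v(\xi)\rangle$ with $\mu_\xi\in R^*$. In that case $\|\lambda\|=\sum_{\xi\in I}\|\mu_\xi\|$.

Bounds on multipliers come from constraint qualifications. For convex problems, a Slater point gives an explicit bound, as in Section~\ref{sec:app}. For nonconvex problems, \cite[Lemma~4.6]{GM} shows that the SAA multipliers remain bounded if the KKT points converge weakly to a point satisfying a linearized Slater condition.

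Now let $B$ be nuclear and $\tau>0$. Let $\zeta_1,\zeta_2,\dots$ be independent with density $\frac32(1+|t|)^{-4}$, which has mean zero and variance one. Our random tilt is
\begin{equation}\label{eq:tilt}
z\coloneqq\tau\sum_j\sqrt{p_j}\,\zeta_je_j,\qquad
p_j\coloneqq\frac{\sigma_j/(\tau+\sigma_j)}{\sum_l\sigma_l/(\tau+\sigma_l)}.
\end{equation}
Its law $\nu$ depends only on $B$ and $\tau$, and $\E\|z\|^2=\tau^2$. A KKT point for the tilt $z$ satisfies the untilted KKT conditions up to a stationarity residual $\|z\|$. For $\Lambda>0$, we define
\begin{equation}\label{eq:const}
\begin{gathered}
\dd\coloneqq\ln\det\big(\Id+|B|/\tau\big)=\sum_j\ln(1+\sigma_j/\tau)<\infty,\\
\varkappa\coloneqq\max\{1,\,2(1+\Lambda)(L+Hr)\},\qquad\Delta\coloneqq\exp(4\varkappa\dd).
\end{gathered}
\end{equation}
These numbers do not depend on $\alpha$, $\pP$, or $K$. In Sections~\ref{sec:convex}--\ref{sec:feas}, $B$ is nuclear and the random tilt is \eqref{eq:tilt}.

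\section{Randomly tilted convex problems}\label{sec:convex}
Let $\varphi$ be lower semicontinuous and strongly convex with $\dom\varphi=\dom\psi$. We denote the minimizer of $\varphi-(z,\cdot)$ by $u_\varphi(z)=\nabla\varphi^*(z)$. It is a Lipschitz function of $z$.

We will repeatedly pass to an \emph{$m$-dimensional slice}. This means that the first $m$ coordinates $y\in\R^m$ of $z$ vary while the rest of $z$ is fixed. On every slice, $y$ has the same density $\pi$. The first $m$ coordinates $v(y)$ of $u_\varphi(z)$ form the Lipschitz gradient of a convex function. Hence $Dv(y)$ exists and is symmetric positive semidefinite for a.e.\ $y$. Let $\Sigma\coloneqq\mathrm{diag}(\sigma_1,\dots,\sigma_m)$.

Nuclearity enters through the next lemma, whose constant is independent of $m$.

\begin{lemma}\label{lem:area}
Let $T\colon\R^m\to\R^m$ be Lipschitz with $|\Sigma^{-1}(T(y)-y)|\le\varkappa$ for all $y$. For every Borel set $Z\subset\R^m$,
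\[
\Delta^{-1}\int_Z|\det DT|\,\pi\du y\ \le\ \int_{\R^m}\#\{y\in Z\mid T(y)=y'\}\,\pi(y')\du y'\ \le\ \Delta\int_Z|\det DT|\,\pi\du y.
\]
\end{lemma}
\begin{proof}
By the area formula \cite[Section~3.3]{EG}, the middle term equals $\int_Z|\det DT(y)|\,\pi(T(y))\du y$. It thus suffices to show that $|\ln\pi(y+\Sigma x)-\ln\pi(y)|\le4\varkappa\dd$ whenever $|x|\le\varkappa$. Put $a_j\coloneqq\sigma_j/\tau$ and $t_j\coloneqq|x_j|/(\varkappa\sqrt{p_j})$, with $t_j\coloneqq0$ for $j>m$. We use $1+|s+t|\le(1+|s|)(1+|t|)$, then $\varkappa\ge1$, and then the concavity of the logarithm. The difference is at most
\[
4\sum_j\ln(1+\varkappa a_jt_j)\le4\varkappa\sum_j\ln(1+a_jt_j)\le4\varkappa\dd+4\varkappa\sum_j\frac{a_j}{1+a_j}(t_j-1).
\]
The last sum is a positive multiple of $\sum_jp_jt_j-1$. This is nonpositive because $\sum_jp_j=1$ and $\sum_jp_jt_j^2\le1$.
\end{proof}

The following lemma takes the place of Helly's theorem. If more than $n$ functions are needed to determine a minimum, then doubling the subgradient of their maximum expands volume by a factor of at least $2^n$. On the other hand, it changes the density of the tilt by a factor of at most $\Delta$.

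\begin{lemma}\label{lem:helly}
Let $\mathcal H$ be a nonempty family of convex $\varkappa$-Lipschitz functions on $X$ that is compact in the supremum norm. For nonempty $I\subset\mathcal H$, put
\[
\vartheta_I(z)\coloneqq\min_{u\in\dom\varphi}\ \varphi(u)+\sup_{h\in I}h(Bu)-(z,u).
\]
For $n\ge1$, let $Z_n$ be the set of $z$ such that $\vartheta_I(z)<\vartheta_{\mathcal H}(z)$ whenever $\#I\le n$. Then $\nu(Z_n)\le2^{-n}\Delta$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to a smooth problem in $\R^m$.}
By compactness, $\max_{\#I\le n}\vartheta_I(z)$ is attained. It is continuous in $z$, so $Z_n$ is open. Suppose that the data are approximated so that, for each $z$, this maximum and $\vartheta_{\mathcal H}(z)$ converge. Each $z\in Z_n$ then belongs to the corresponding sets of all late approximations. By Fatou's lemma, it suffices to prove the bound for the approximations. We use this three times.

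First, passing to finite nets, we may assume that $\mathcal H$ is finite. Second, extend each $h$ to the convex $\varkappa$-Lipschitz function $w\mapsto\inf_{x\in X}h(x)+\varkappa\|w-x\|$ on $W$, and replace it by $h\circ P_m$. These functions converge to $h$ uniformly on $X$. Now pass to an $m$-dimensional slice, and minimize over all but the first $m$ coordinates of $u$. This gives
\[
\vartheta_I(y)=\min_{v\in\R^m}\ \phi(v)+\max_{h\in I}h(\Sigma v)-y\cdot v,
\]
where $\phi$ is proper, lower semicontinuous, and strongly convex.

Third, replace $\phi$ by its Moreau envelope with parameter $\eta$. The envelope can be moved to the remaining, Lipschitz terms without changing the minimum. Hence each $\vartheta_I(y)$ changes by at most $\eta(\varkappa\sigma_1+|y|)^2/2$. Mollifying the envelope with an even kernel of radius $\eta$ changes it by at most $\eta/2$. We may therefore assume that $\phi$ is smooth and strongly convex with bounded Hessian.

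\emph{Step 2: dilation.}
Let $\bar h(v)\coloneqq\max_{h\in\mathcal H}h(\Sigma v)$, and let $v=v(y)$ minimize $\phi+\bar h-y\cdot{}$. Put
\[
\omega(y)\coloneqq y-\nabla\phi(v(y))\in\partial\bar h(v(y)),\qquad T(y)\coloneqq y+\omega(y).
\]
The map $T$ satisfies the hypothesis of Lemma~\ref{lem:area}. It is injective. Indeed, the inclusion $T(y)\in\partial(\phi+2\bar h)(v)$ determines $v$, and $2y=T(y)+\nabla\phi(v)$.

Let $Dv(y)$ exist and be symmetric positive semidefinite, and put $A\coloneqq\nabla^2\phi(v(y))$. Monotonicity of $\partial\bar h$ gives $Dv\succeq Dv\,A\,Dv$. Thus $M\coloneqq A^{1/2}Dv\,A^{1/2}$ satisfies $M\succeq M^2$, and its eigenvalues lie in $[0,1]$. Consequently,
\begin{equation}\label{eq:jac}
\det DT(y)=\det(2\,\Id-A\,Dv)=\det(2\,\Id-M)\ge2^{\dim\ker Dv(y)}.
\end{equation}
The map $v(\cdot)$ is constant on the convex set $\nabla\phi(v)+\partial\bar h(v)$, which contains $y$. Hence $\dim\ker Dv(y)\ge\dim\partial\bar h(v)$.

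The set $\partial\bar h(v)$ is the convex hull of the subdifferentials of the active functions. If its dimension is less than $n$, Carath\'eodory's theorem represents $\omega(y)$ using at most $n$ active functions. For the set $I$ of these functions, $\vartheta_I(y)=\vartheta_{\mathcal H}(y)$. Therefore \eqref{eq:jac} gives $\det DT\ge2^n$ a.e.\ on $Z_n$. Since $T$ is injective, Lemma~\ref{lem:area} yields $2^n\Delta^{-1}\int_{Z_n}\pi\du y\le1$.
\end{proof}

We record a consequence of the uniqueness of minimizers:
\begin{equation}\label{eq:same}
\vartheta_I(z)=\vartheta_{\mathcal H}(z)\ \Longrightarrow\ \text{the minimizers $u$ coincide and }\sup_{h\in I}h(Bu)=\sup_{h\in\mathcal H}h(Bu).
\end{equation}
To see this, insert the minimizer for $\mathcal H$ into the problem for $I$. The last lemma of this section will remove the dependence of the objective on the sample.

\begin{lemma}\label{lem:compare}
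If $q$ is convex and $\varkappa$-Lipschitz on $X$, then $\nu(u_\varphi\in E)\le\Delta\,\nu(u_{\varphi+q\circ B}\in E)$ for every Borel set $E\subset U$.
\end{lemma}
\begin{proof}
Extend $q$ to $W$ as above, and let $q_m$ be a mollification of $q\circ P_m$ in the first $m$ coordinates. It is convex and $\varkappa$-Lipschitz, with bounded Hessian. Define $T(z)\coloneqq z+B^*\nabla q_m(Bu_\varphi(z))$. Then $u_{\varphi+q_m\circ B}(T(z))=u_\varphi(z)$, which also shows that $T$ is injective. The map $T$ preserves $m$-dimensional slices. On each of them,
\[
\det DT=\det\big(\Id+\Sigma\,\nabla^2q_m\,\Sigma\,Dv\big)\ge1\quad\text{a.e.},
\]
since a product of two positive semidefinite matrices has nonnegative eigenvalues. Lemma~\ref{lem:area} proves the assertion for $q_m$.

A sequence of such functions converges to $q$ uniformly on $X$. By strong convexity, the minimizers converge for each $z$. Hence $\int f(u_\varphi)\du\nu\le\Delta\int f(u_{\varphi+q\circ B})\du\nu$ for all bounded continuous $f\ge0$, which implies the assertion.
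\end{proof}

\section{Finitely supported Lagrange multipliers}\label{sec:sparse}
Our first main result bounds the number of scenarios that carry a multiplier, at all KKT points simultaneously.

\begin{theorem}\label{thm:sparse}
Let Assumption~\ref{ass} hold, let $B$ be nuclear, and let $z$ be the tilt \eqref{eq:tilt}. Consider any problem of the form \eqref{eq:PS}, and let $\Lambda>0$ and $n\ge1$.
\begin{enumerate}[nosep]
\item The expected number of $\Lambda$-KKT points is at most $\exp(4\varkappa\dd)$.
\item With probability at least $1-2^{-n}\exp(8\varkappa\dd)$, every $\Lambda$-KKT point has a multiplier of norm at most $\Lambda$ that is carried by at most $n$ scenarios.
\item With probability one, every KKT point has a multiplier carried by finitely many scenarios.
\end{enumerate}
\end{theorem}

Any fixed linear function can be added to $\psi$. Hence every translate of the exceptional set in (c) is $\nu$-null, which is the sense in which the conclusion is prevalent.

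For the proof, we convexify the problem by a term of finite rank. Put
\[
g(w,\xi)\coloneqq\dist(\mathscr G(w,\xi),K),\qquad h_\xi(w)\coloneqq\Lambda g(w,\xi)+\tfrac{\Lambda H}2\|w\|^2.
\]
The function $g(\cdot,\xi)$ is the supremum of $\langle\mu,\mathscr G(\cdot,\xi)\rangle$ over $\mu\in K^-$ with $\|\mu\|\le1$. Thus $h_\xi$ is convex and $\varkappa$-Lipschitz on $X$. Since $X$ is totally bounded, $\xi\mapsto h_\xi$ is continuous on $S$ in the supremum norm. So $\mathcal H\coloneqq\{h_\xi\mid\xi\in S\}$ is compact.

Let $\Theta\coloneqq(1+\Lambda)H$, and fix $k\ge1$ with $\Theta\sigma_{k+1}^2<\alpha$. On $\dom\psi$, define
\begin{equation}\label{eq:convexify}
\begin{aligned}
\widetilde\psi(u)&\coloneqq\psi(u)+\mathscr F(Bu)-\tfrac{\Lambda H}2\|Bu\|^2+\Theta\|P_kBu\|^2,\\
\varphi(u)&\coloneqq\widetilde\psi(u)+\max_{\xi\in S}h_\xi(Bu).
\end{aligned}
\end{equation}
We have
\begin{equation}\label{eq:split}
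\widetilde\psi(u)-\tfrac\Theta2\|P_kBu\|^2=\Big[\psi(u)-\tfrac\Theta2\|(\Id-P_k)Bu\|^2\Big]+\Big[\mathscr F(Bu)+\tfrac H2\|Bu\|^2\Big].
\end{equation}
The first bracket is strongly convex and the second is convex. Hence $\widetilde\psi$ and $\varphi$ are strongly convex.

\begin{lemma}\label{lem:nonconvex}
If $u$ is a $\Lambda$-KKT point for the tilt $z$, then $u=u_\varphi(z')$ with $z'\coloneqq z+2\Theta B^*P_kBu$. For every Borel set $Z\subset U$, the expected number of $\Lambda$-KKT points with $z'\in Z$ is at most $\Delta\,\nu(Z)$.
\end{lemma}
\begin{proof}
A partition of unity shows that the distance from $v\in\mathcal C(S;R)$ to $\mathcal K$ is $\max_{\xi\in S}\dist(v(\xi),K)$. Therefore $\langle\lambda,\mathcal G(\cdot)\rangle\le\Lambda\max_{\xi\in S}g(B\cdot,\xi)$, and both sides vanish at $u$. It follows that the convex function
\[
\widetilde\psi+\langle\lambda,\mathcal G(\cdot)\rangle+\tfrac{\Lambda H}2\|B\cdot\|^2
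\]
lies below $\varphi$ and agrees with it at $u$. By \eqref{eq:KKT}, it has the subgradient $z'$ at $u$. Thus $u=u_\varphi(z')$.

In particular, distinct $\Lambda$-KKT points give distinct solutions $z'$ of $T(z')=z$, where $T(z')\coloneqq z'-2\Theta B^*P_kBu_\varphi(z')$. On a $k$-dimensional slice, $T(y)=y-2\Theta\Sigma^2v(y)$. Lemma~\ref{lem:area} applies because $2\Theta r\le\varkappa$. By \eqref{eq:split},
\[
(y-\bar y)\cdot(v(y)-v(\bar y))\ge\Theta\,|\Sigma(v(y)-v(\bar y))|^2.
\]
So $M\coloneqq\Theta\Sigma\,Dv\,\Sigma$ satisfies $M\succeq M^2$ a.e., and $|\det DT|=|\det(\Id-2M)|\le1$. The upper bound in Lemma~\ref{lem:area} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Part (a) is Lemma~\ref{lem:nonconvex} with $Z=U$. For (b), let $Z_n$ be the set of Lemma~\ref{lem:helly} for the function $\widetilde\psi$ and the family $\mathcal H$. By Lemmas~\ref{lem:helly} and~\ref{lem:nonconvex}, with probability at least $1-2^{-n}\Delta^2$, every $\Lambda$-KKT point $u$ has $z'\notin Z_n$. By \eqref{eq:same}, there is then a set $I\subset S$ with $\#I\le n$ such that $u$ minimizes
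\[
u'\mapsto\psi(u')+\mathscr F(Bu')-(z,u')+\Lambda\max_{\xi\in I}g(Bu',\xi)+\Theta\|P_kB(u'-u)\|^2.
\]
Up to a constant and an error $O(\|u'-u\|^2)$, this function equals
\[
\psi(u')+(B^*\nabla\mathscr F(Bu)-z,u')+\Lambda\max_{\xi\in I}\dist\big(\mathscr G(Bu,\xi)+D_w\mathscr G(Bu,\xi)B(u'-u),K\big).
\]
The latter function is convex, so $u$ minimizes it too. Its last term is $\Lambda$ times the distance to the cone $K^I$ in the maximum norm, composed with an affine map. At a point of the cone, the subdifferential of the distance is the intersection of the normal cone with the dual unit ball. The sum and chain rules of convex analysis therefore give \eqref{eq:KKT} with a multiplier of norm at most $\Lambda$ carried by $I$.

Part (c) follows by letting $n\to\infty$ for each $\Lambda\in\mathbb N$.
\end{proof}

\section{Exact feasibility of SAA KKT points}\label{sec:feas}
Let $V_N(\Lambda)$ be the supremum of $V(u)$ over all $\Lambda$-KKT points of \eqref{eq:SAA}, with $\sup\emptyset\coloneqq0$. The next result requires neither compactness of $\Xi$ nor continuity in $\xi$.

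\begin{theorem}\label{thm:feas}
Let Assumption~\ref{ass} hold, let $B$ be nuclear, and let $z$ be the tilt \eqref{eq:tilt}. For all $N\ge1$, $\Lambda>0$, and $\varepsilon\in(0,1)$,
\[
\Prob\big(V_N(\Lambda)>\varepsilon\big)\le3\exp\big(12\varkappa\dd-\varepsilon N/4\big).
\]
In particular, if $\delta\in(0,1)$ and
\[
N\ge\frac4\varepsilon\Big[12\varkappa\ln\det\big(\Id+|B|/\tau\big)+\ln\frac3\delta\Big],
\]
then with probability at least $1-\delta$, every $\Lambda$-KKT point $u$ of \eqref{eq:SAA} satisfies $\pP(\mathscr G(Bu,\xi)\in K)\ge1-\varepsilon$.
\end{theorem}

The SAA objective depends on every sample, so a few scenarios do not determine a KKT point even when they carry its multiplier. We therefore first pass to a problem with a deterministic objective.

\begin{proof}
\emph{Step 1: a reference problem.}
Fix the sample, and use \eqref{eq:convexify} with $S=\{\xi^1,\dots,\xi^N\}$ and $\mathscr F=\frac1N\sum_i\mathscr J(\cdot,\xi^i)$. Let
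\[
E\coloneqq\Big\{u\in\dom\psi\ \Big|\ \pP\big(g(Bu,\xi)>\max_ig(Bu,\xi^i)\big)>\varepsilon\Big\}.
\]
A KKT point has $\max_ig(Bu,\xi^i)=0$, so it belongs to $E$ if $V(u)>\varepsilon$. The function $q\coloneqq\frac H2\|\cdot\|^2-\mathscr F$ is convex and $\varkappa$-Lipschitz on $X$. Lemmas~\ref{lem:nonconvex} and~\ref{lem:compare} give
\begin{equation}\label{eq:transfer}
\nu\big(V_N(\Lambda)>\varepsilon\big)\le\Delta\,\nu(u_\varphi\in E)\le\Delta^2\,\nu(u_{\varphi+q\circ B}\in E).
\end{equation}
Here $\varphi+q\circ B=\psi_0+\max_ih_{\xi^i}\circ B$, where $\psi_0\coloneqq\widetilde\psi+q\circ B$ is strongly convex and does not depend on the sample.

\emph{Step 2: thinning.}
Now fix $z$ and let the sample vary. For nonempty $Q\subset[N]\coloneqq\{1,\dots,N\}$, let $u^Q$ minimize $\psi_0+\max_{i\in Q}h_{\xi^i}\circ B-(z,\cdot)$, and put
\[
Y_Q\coloneqq\Big\{\xi\in\Xi\ \Big|\ h_\xi(Bu^Q)>\max_{i\in Q}h_{\xi^i}(Bu^Q)\Big\}.
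\]
The minimizer depends continuously on $z$ and the functions $h_{\xi^i}$, so it is Borel in $z$ and the sample. The last event in \eqref{eq:transfer} is $\{\pP(Y_{[N]})>\varepsilon\}$.

Let $Z_n$ be the set of Lemma~\ref{lem:helly} for $\psi_0$ and $\{h_{\xi^1},\dots,h_{\xi^N}\}$. If $z\notin Z_n$, there is an index set $I$ with $\#I\le n$ that has the same optimal value as $[N]$. Every $Q\supset I$ has this value too. By \eqref{eq:same}, $Y_Q=Y_{[N]}$ for such $Q$, and this set contains no sample.

Choose $Q$ uniformly among all subsets of $[N]$, independently of the sample. It contains $I$ with probability at least $2^{-n}$. Given $Q$, the samples outside $Q$ are independent of $Y_Q$. Hence, for fixed $z$,
\begin{align*}
2^{-n}\Prob\big(\pP(Y_{[N]})>\varepsilon,\ z\notin Z_n\big)
&\le\Prob\big(Q\ne\emptyset,\ \pP(Y_Q)>\varepsilon,\ \xi^i\notin Y_Q\text{ for all }i\notin Q\big)\\
&\le\E\big[(1-\varepsilon)^{N-\#Q}\big]=(1-\varepsilon/2)^N.
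\end{align*}
Integrating over $z$, and using \eqref{eq:transfer} and Lemma~\ref{lem:helly}, we obtain
\[
\Prob\big(V_N(\Lambda)>\varepsilon\big)\le\Delta^2\big(2^n\mathrm e^{-\varepsilon N/2}+2^{-n}\Delta\big).
\]
Take the least $n$ with $2^n>\mathrm e^{\varepsilon N/4}$. The right-hand side is then at most $3\Delta^3\mathrm e^{-\varepsilon N/4}$.
\end{proof}

Integration gives $\E[V_N(\Lambda)]\le(48\varkappa\dd+9)/N$. If a bounded tilt is preferred, one may condition on $\|z\|\le2\tau$. This multiplies the failure probability by at most $4/3$.

\begin{remark}[Indicators of balls]\label{rem:ball}
Theorems~\ref{thm:sparse}(b),(c) and~\ref{thm:feas} remain true if $\psi$ is the indicator of a closed ball centered at zero and $B$ has infinite rank. In this case $p_j/\sigma_j^2\to\infty$, so $z\notin B^*W$ almost surely. The element of $\partial\psi(u)$ in \eqref{eq:KKT} is then nonzero. Thus $u$ lies on the sphere, and this element is $\theta u$ with $\theta>0$. For $\psi_\alpha\coloneqq\psi+\frac\alpha2\|\cdot\|^2$, we have $\partial\psi_\alpha(u)=[\alpha,\infty)u\subset\partial\psi(u)$. Hence a $\Lambda$-KKT point for $\psi$ is one for $\psi_\alpha$ whenever $\alpha\le\theta$, and each of its multipliers for $\psi_\alpha$ is one for $\psi$. The bounds do not depend on $\alpha$, so Fatou's lemma applies as $\alpha\downarrow0$.
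\end{remark}

\section{Necessity of nuclearity and sharpness of the rate}\label{sec:nec}
In this section $B$ is any compact operator, normalized by $\sigma_1=1$, and $z$ is any random vector in $U$. A \emph{model problem} is an instance of \eqref{eq:P} with the following properties. We have $\mathscr J=0$, and $\psi$ is $\frac12\|\cdot-a\|^2$ restricted to the ball $\|u\|\le r$. The map $\mathscr G$ is affine in $w$ with $L=\sqrt2$. The space $\Xi$ is a scenario set and is the support of $\pP$. Finally, $e_1$ is a Slater point. Model problems are convex and satisfy Assumption~\ref{ass}. We denote their unique SAA solutions by $u_N^*$.

\begin{theorem}\label{thm:nec}
Suppose that $B$ is not nuclear, or that $B$ has infinite rank and $z$ is deterministic. For every $\varepsilon\in(0,1)$, there are two model problems such that, with probability at least $1-\varepsilon$, the following hold.
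\begin{enumerate}[nosep]
\item The first problem has $R=\R$. Its multiplier is unique and has infinite support.
\item The second problem has a pointwise inequality constraint in a space of continuous functions. For every $N$, $u_N^*$ is an $r$-KKT point with $V(u_N^*)\ge1-\varepsilon$.
\end{enumerate}
\end{theorem}

Together with Theorems~\ref{thm:sparse} and~\ref{thm:feas}, this gives the announced characterization.

\begin{corollary}
Fix a nonzero compact operator $B$ between separable Hilbert spaces, and consider all problems with this operator that satisfy Assumption~\ref{ass}. The following are equivalent.
\begin{enumerate}[nosep]
\item The operator $B$ is nuclear.
\item There is a random tilt such that, for every problem \eqref{eq:PS}, almost surely every KKT point has a multiplier carried by finitely many scenarios.
\item There is a random tilt such that $V_N(\Lambda)\to0$ in probability for every problem and every $\Lambda$.
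\item There is a random tilt such that $\E[V_N(\Lambda)]=O(1/N)$ for every problem and every $\Lambda$.
\end{enumerate}
\end{corollary}

The next result shows that no other tilt of the same size does much better than \eqref{eq:tilt}.

\begin{proposition}\label{prop:sharp}
Let $0<\tau\le1$ and $\E\|z\|^2\le\tau^2$, and put $\dd'\coloneqq\sum_{j\ge2}\min\{1,\sigma_j/\tau\}$. For every $N$, there is a model problem with $r=8$ such that
\[
\E[V_N(8)]\ge\tfrac12\Big(1-\exp\Big(-\frac{\dd'}{16(N+1)}\Big)\Big).
\]
\end{proposition}

We always have $\dd\le(1+\dd')(1+\ln(1+1/\tau))$. If $\sigma_j\asymp j^{-q}$ with $q>1$, then $\dd\asymp\dd'\asymp\tau^{-1/q}$. In that case the upper and lower bounds both have the order $\min\{1,\tau^{-1/q}/N\}$.

\subsection{Constraints indexed by a cube}
Let $I\subset\{2,3,\dots\}$, and let $\mathcal A$ be the set of subsets of $I$ with its compact product topology. Let $c_j>0$ satisfy $\sum_{j\in I}c_j^2\le1$, and put $\theta_j\coloneqq c_j\sigma_j$. For a continuous function $b\colon\mathcal A\to[0,\infty)$, consider the constraints
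\begin{equation}\label{eq:cube}
\ell(Bu,A)+b(A)\ge0\quad\text{for all }A\in\mathcal A,\qquad\text{where}\quad\ell(w,A)\coloneqq w_1-\sum_{j\in A}c_jw_j.
\end{equation}
The point $0$ satisfies them, and $e_1$ satisfies them with margin one. Put $y\coloneqq a+z$, and suppose that $\|y\|<r$. The projection $u$ of $y$ onto the set \eqref{eq:cube} satisfies $\|u\|\le\|y\|$ and $\|u-y\|\le\|y\|$. Hence it is the solution for the model objective, and the ball is inactive. After a change of sign, its multipliers are the nonnegative measures $\lambda$ concentrated on the active sets $A$ such that
\begin{equation}\label{eq:cubeKKT}
u_1=y_1+\lambda(\mathcal A),\qquad u_j=y_j-\theta_jx_j,\qquad x_j\coloneqq\lambda(\{A\mid j\in A\}),\quad j\in I.
\end{equation}
They exist by Slater's condition, and $\lambda(\mathcal A)<r$.

\begin{lemma}\label{lem:cube}
Suppose that $\|y\|<r$, $y_1\le-2$, and $b(\emptyset)\le1$. Let $j\in I$ satisfy $0\le y_j\le\theta_j$, and let $|b(A\cup\{j\})-b(A\setminus\{j\})|\le\beta_j$ for all $A$. Then $|x_j-y_j/\theta_j|\le\beta_j/\theta_j^2$.
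\end{lemma}
\begin{proof}
The constraint for $A=\emptyset$ gives $u_1\ge-1$, so $\lambda(\mathcal A)\ge1$. If $\theta_ju_j>\beta_j$, then every active set contains $j$, since otherwise adding $j$ would violate \eqref{eq:cube}. This gives $x_j\ge1$ and $u_j\le0$, a contradiction. If $\theta_ju_j<-\beta_j$, then no active set contains $j$. This gives $x_j=0$ and $u_j\ge0$, again a contradiction. Hence $|u_j|\le\beta_j/\theta_j$, and \eqref{eq:cubeKKT} yields the claim.
\end{proof}

To obtain many such indices, we choose the center $a$ at random.

\begin{lemma}\label{lem:shift}
Let $I'$ be a nonempty finite index set, $t>0$, and $\gamma_j\in(0,1]$ for $j\in I'$. Put
\[
\Gamma\coloneqq\sum_{j\in I'}\gamma_j,\qquad\rho_j\coloneqq t\sqrt{\gamma_j/\Gamma},\qquad\theta_j\coloneqq\gamma_j\rho_j.
\]
Let the $a_j$ be independent and uniform on $[-4\rho_j,4\rho_j]$. For every fixed $z$ with $\sum_{j\in I'}z_j^2\le4t^2$ and every interval $Q\subset[0,1]$ of length $|Q|$,
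\[
\sum_{j\in I'}\Prob\big((a_j+z_j)/\theta_j\in Q\big)\ge|Q|\,\Gamma/16.
\]
\end{lemma}
\begin{proof}
If $|z_j|\le3\rho_j$, the $j$th probability equals $|Q|\gamma_j/8$. The sum of $\gamma_j$ over the other indices is at most $\Gamma\sum_{j\in I'}z_j^2/(9t^2)\le4\Gamma/9$.
\end{proof}

\subsection{Proofs of the lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:nec}]
\emph{Step 1: choice of the objective.}
We choose $I$, $(c_j)$, and $a$ so that, almost surely,
\begin{equation}\label{eq:dense}
\text{every point of $[0,1]$ is a cluster point of }(y_j/\theta_j)_{j\in I}.
\end{equation}
If $z$ is deterministic, take $I=\{2,3,\dots\}$, $c_j=2^{-j}$, and $a_j=\theta_jt_j-z_j$, where $(t_j)$ is dense in $[0,1]$.

If $B$ is not nuclear, choose disjoint finite sets $I_l\subset\{2,3,\dots\}$, $l\ge1$, such that
\[
\sum_{j\in I_l}\sigma_j\ge1,\qquad\Prob\Big(\sum_{j\in I_l}z_j^2>4\cdot4^{-l}\Big)\le2^{-l}.
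\]
This is possible because $\sum_j\sigma_j=\infty$, while the tails of $\sum_jz_j^2$ tend to zero. Let $I\coloneqq\bigcup_lI_l$. On each $I_l$, independently, use Lemma~\ref{lem:shift} with $t=2^{-l}$ and $\gamma_j=\sigma_j$. Then $c_j=\rho_j$ satisfies $\sum_jc_j^2=1/3$, and $\sum_ja_j^2\le16/3$. Almost every $z$ satisfies the hypothesis of the lemma for all large $l$. The second Borel--Cantelli lemma, applied to each rational interval $Q$, gives \eqref{eq:dense} for almost all pairs $(a,z)$. By Fubini's theorem, we may fix $(a_j)_{j\in I}$.

In both cases, choose $M$ with $\Prob(\|z\|\le M)\ge1-\varepsilon$. Set $a_1\coloneqq-M-2$, let the remaining part of $a$ be zero, and take $r>\|a\|+M$. From now on, $\|z\|\le M$ and \eqref{eq:dense} hold.

\emph{Step 2: the first problem.}
Put $\beta_j\coloneqq2^{-j}\theta_j^2$, $\beta(A)\coloneqq\sum_{j\in A}\beta_j$, and $b(A)\coloneqq\beta(A)\beta(I\setminus A)$. Let $\Xi\coloneqq\mathcal A$ carry any law with full support. Let $K\coloneqq[0,\infty)$ and $\mathscr G(w,A)\coloneqq\ell(w,A)+b(A)$.

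Since $\beta(I)\le1$, Lemma~\ref{lem:cube} applies with these $\beta_j$. Together with \eqref{eq:dense}, it shows that the $x_j$ take infinitely many values. Hence every multiplier has infinite support. Next,
\[
b(A)+b(A')-b(A\cup A')-b(A\cap A')=2\beta(A\setminus A')\,\beta(A'\setminus A),
\]
while the same combination of the values of $\ell$ vanishes. If two active sets were incomparable, their union or their intersection would therefore violate \eqref{eq:cube}. So the active sets form a chain. It follows that $\lambda(\{A\mid A\supset F\})=\min_{j\in F}x_j$ for every nonempty finite $F\subset I$. By \eqref{eq:cubeKKT}, the solution $u$ determines these numbers and $\lambda(\mathcal A)$. They in turn determine $\lambda$. This proves (a).

\emph{Step 3: the second problem.}
For finite $F\subset I$, the \emph{cylinders over $F$} are the sets $\{A\mid A\cap F=A'\}$ with $A'\subset F$. Their $\lambda$-measures are Borel functions of $z$ by Step~2. The number of cylinders of positive measure tends to infinity as $F$ increases to $I$. We may thus choose deterministic finite sets $F_l$ with the following property. The probability that $\|z\|\le M$ and fewer than $2^{l^2}$ cylinders over $F_l$ have positive measure is at most $1/l$.

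A scenario is now a family $\xi=(\xi_{l,A'})$, indexed by $l\ge1$ and $A'\subset F_l$, of independent Bernoulli variables with means $\varepsilon2^{-l}$. We call the corresponding cylinder \emph{marked} if $\xi_{l,A'}=1$. Let $R\coloneqq\mathcal C(\mathcal A)$, let $K$ be the cone of nonnegative functions, and put
\[
\mathscr G(w,\xi)(A)\coloneqq\ell(w,A)+b(A)+\sum_{l\ge1}2^{-l}\xi_{l,A\cap F_l}.
\]
This defines a model problem. Its SAA problems have the form \eqref{eq:cube} with a larger $b$, so $u_N^*$ is an $r$-KKT point. A fixed $A$ lies in no marked cylinder with probability at least $1-\varepsilon$. Hence $V(u')\ge1-\varepsilon$ for every $u'$ that violates a constraint of the first problem.

Suppose that $u_N^*$ violates none of them. The SAA problem is a relaxation of the first problem, so $u_N^*=u$. The part of the SAA multiplier belonging to $\xi^i$ is concentrated on sets $A$ that are active in the first problem and lie in no cylinder marked in $\xi^i$. The sum of these parts satisfies \eqref{eq:cubeKKT}, so it equals $\lambda$. Therefore no cylinder of positive $\lambda$-measure is marked in all $N$ samples. For every $l$, the probability of this is at most
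\[
1/l+\big(1-(\varepsilon2^{-l})^N\big)^{2^{l^2}},
\]
which tends to zero as $l\to\infty$. A union over $N$ proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We may assume that $\dd'>0$. Use Lemma~\ref{lem:shift} on a finite set $I\subset\{2,3,\dots\}$ with $t=\tau$ and $\gamma_j=\min\{1,\sigma_j/\tau\}$. Then $c_j\coloneqq\theta_j/\sigma_j\le\sqrt{\gamma_j/\Gamma}$, as required. Set $a_1\coloneqq-4$, and let the remaining part of $a$ be zero. With probability at least $3/4$, $\|z\|\le2\tau$. We work on this event, on which $y_1\le-2$ and $\|y\|<8$.

Let $0<\eta\le1$, and let $\xi$ be uniform on $[0,\eta]^{\mathcal A}$. Let $K$ be the nonnegative cone in $\mathcal C(\mathcal A)$, and put $\mathscr G(w,\xi)(A)\coloneqq\ell(w,A)+\xi(A)$. The SAA problems are \eqref{eq:cube} with $b=\min_i\xi^i$, and their solutions are $8$-KKT points.

Let $F\coloneqq\{j\in I\mid0\le y_j\le\theta_j\}$. Since $(a_j)_{j\in I}$ has a density, $(y_j/\theta_j)_{j\in F}$ almost surely lies in none of the finitely many proper subspaces of $\R^F$ spanned by $0$--$1$ vectors. By Lemma~\ref{lem:cube} with $\beta_j=\eta$, the same holds for $(x_j)_{j\in F}$ once $\eta$ is smaller than a positive number depending only on $y$. This vector is a linear combination of the indicators of the active sets, restricted to $F$. Hence at least $\#F$ sets are active, whatever the sample.

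Now take $N+1$ samples. Given $y$ and $b=\min_{i\le N+1}\xi^i$, the indices attaining the minima are independent and uniform. Suppose that the index $N+1$ attains the minimum at a set $A$ that is active for $u_{N+1}^*$. Then almost surely $u_N^*$ violates the constraint for $\xi^{N+1}$. Otherwise we would have $u_{N+1}^*=u_N^*$ and $\xi^{N+1}(A)=-\ell(Bu_N^*,A)$, which has probability zero.

Given $z$, the events $\{j\in F\}$ are independent. Averaging also over $a$, Fatou's lemma and Lemma~\ref{lem:shift} give
\begin{align*}
\liminf_{\eta\downarrow0}\ \E\big[V(u_N^*)\,\mathbf 1_{\|z\|\le2\tau}\big]
&\ge\E\Big[\Big(1-\big(1-\tfrac1{N+1}\big)^{\#F}\Big)\mathbf 1_{\|z\|\le2\tau}\Big]\\
&\ge\tfrac34\Big(1-\exp\Big(-\frac{\Gamma}{16(N+1)}\Big)\Big).
\end{align*}
As $I$ increases, $\Gamma$ tends to $\dd'$. Choose $I$ large and then $\eta$ small, and fix a value of $a$ that attains at least the average.
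\end{proof}

\section{Applications}\label{sec:app}
We return to three problem classes from \cite{GM}. Throughout, $D\subset\R^d$ is a bounded Lipschitz domain. An embedding between Hilbertian Sobolev spaces on $D$ whose orders differ by $m>0$ has singular values $O(j^{-m/d})$; see \cite{ET}.

\subsection{Nonparametric regression in Sobolev spaces}
Consider Example~\ref{ex:regression} with the ball $\|u\|_{H^s(D)}\le\rho$ and $s>3d/2$.

\paragraph{Spaces and linear operator}
Fix $t\in(d/2,s-d)$, and let $B$ be the embedding of $U\coloneqq H^s(D)$ into $W\coloneqq H^t(D)$. It is nuclear, and $\dd\le C\tau^{-d/(s-t)}$.

\paragraph{Objective and constraint}
Evaluation at $x$ is a bounded functional on $W$ that depends continuously on $x\in\bar D$. Hence $\mathscr J(w,(x,y))=\frac12(w(x)-y)^2$ and $\mathscr G(w,(x,y))=w(x)$ satisfy Assumption~\ref{ass}(d), and the support of $\pP$ is a scenario set. The regularizer is covered by Remark~\ref{rem:ball}.

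\paragraph{Multipliers}
The constant function $c\coloneqq\rho|D|^{-1/2}$ is a Slater point, so every solution is a KKT point. Evaluating the Lagrangian at $c$ gives $c\|\lambda\|\le\frac12(c+1)^2+2\rho\|z\|$.

\medskip
Let $\tau\le1$, and condition the tilt on $\|z\|\le2\tau$. By Theorem~\ref{thm:feas}, with probability at least $1-\delta$, every SAA solution satisfies
\[
\pP\big(u_N^*(x)<0\big)\le C\,\frac{\tau^{-d/(s-t)}+\ln(1/\delta)}N,
\]
where $C$ depends only on $D$, $s$, $t$, and $\rho$. By Theorem~\ref{thm:sparse}, the tilted true problem almost surely has a multiplier that is a finite sum of Dirac measures.

\subsection{Learning Hilbert--Schmidt operators}
In \cite[Section~7.2]{GM}, $U=W$ is a space of Hilbert--Schmidt operators and $B(T)=ATA$, where $A$ is diagonal with entries $a_j\to0$. The singular values of $B$ are the nonzero numbers $|a_ia_j|$. Thus $B$ is nuclear exactly when $\sum_j|a_j|<\infty$. The objective is quadratic, the constraint is linear, and $\psi$ is the indicator of a ball. If $A$ is nuclear with infinite rank and $\Xi$ is bounded, Theorem~\ref{thm:feas} applies to the $\Lambda$-KKT points by Remark~\ref{rem:ball}. A bound on the multipliers is not automatic here, since the cone may have empty interior.

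\subsection{Semilinear elliptic problems with state constraints}
Let $d\in\{2,3\}$, and let $y=y(w,\xi)\in H_0^1(D)$ solve
\[
-\nabla\cdot(\kappa(\xi)\nabla y)+y^3=w.
\]
As in \cite[Section~7.5]{GM}, $\Xi$ is compact, and $\kappa\colon\Xi\to L^\infty(D)$ is continuous and uniformly positive. We take $\mathscr J=\frac12\|y-y_d\|_{L^2(D)}^2$ and the pointwise constraint $y\le y_{\max}$ in $R\coloneqq\mathcal C(\bar D)$. This problem is in general nonconvex.

\paragraph{Spaces and linear operator}
Let $U\coloneqq H^s(D)$ with $s\ge0$, and let $\psi$ be $\frac\alpha2\|\cdot\|_U^2$ restricted to a nonempty closed bounded convex set. Let $B$ be the embedding into $W\coloneqq H^t(D)^*$, where $0<t<2-d/2$. Then $W$ embeds into $W^{-1,p}(D)$ for some $p>d$, and $\sigma_j=O(j^{-(s+t)/d})$.

\paragraph{Objective and constraint}
For $0\le c\in L^\infty(D)$, the solution $v\in H_0^1(D)$ of $-\nabla\cdot(\kappa(\xi)\nabla v)+cv=h$ satisfies $\|v\|_{L^\infty(D)}\le C\|h\|_{W^{-1,p}(D)}$, with $C$ independent of $c$ and $\xi$ \cite{Stampacchia}. For bounded sets of $c$, it also satisfies a uniform H\"older estimate \cite{HMRS}. Apply the first estimate to the state equation with $c=y^2$, to its linearization with $c=3y^2$, and to the difference of two linearizations. This shows that $D_wy\colon W\to\mathcal C(\bar D)$ is bounded and Lipschitz on bounded sets of $w$, uniformly in $\xi$. Energy estimates give continuity of $y$ and $D_wy$ in $\xi$ with values in $H_0^1(D)$. The H\"older estimate upgrades this to values in $\mathcal C(\bar D)$. Hence Assumption~\ref{ass} holds, and $\Xi$ is a scenario set.

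\medskip
If $s>3d/2-2$, we can choose $t$ with $s+t>d$. Then $B$ is nuclear, and Theorems~\ref{thm:sparse} and~\ref{thm:feas} apply. For $s=0$, the case studied in \cite{GM}, this operator is not nuclear and the theorems do not apply to the full problem. They do apply when the controls are restricted to a subspace of dimension $n$. In that case $\dd\le Cn^{1-t/d}/\tau$, so for fixed $\tau$ and $\Lambda$ the sample size in Theorem~\ref{thm:feas} grows sublinearly in $n$.

\end{document}
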